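# Inverse Reinforcement Learning with Evaluation Takes $\log^{k/2+O(1)}(1/\varepsilon)$ Black-Box Solver Calls for Fixed $k$

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Inverse Reinforcement Learning with Evaluation (IRLE), an agent solves reinforcement learning problems of its choice, and an evaluator compares the resulting policies. We study how many such problems must be solved to reach an $\varepsilon$-optimal policy. The solver is an exact black box, only its outputs are compared, and the evaluator is noiseless and linear in a fixed number $k\ge3$ of features. Let $L=\log_2(1/\varepsilon)$ and $r=\lfloor (k-1)/2\rfloor$. We construct environments in which every randomised algorithm needs $\Omega(L^{r})$ solver calls, even if comparisons are free. We also give a randomised algorithm that makes $L^{r+3}$ expected calls and $L^2$ comparisons, up to constants and powers of $\log L$ that depend on $k$. The exponent is thus determined to within 3 for every such $k$, and it is essentially the exponent of the upper bound theorem for polytopes.**

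## I. Introduction

A Reinforcement Learning (RL) agent needs a reinforcement function, and a person with several objectives may be unable to supply one. Silva, Costa and Lima [1] proposed that the person should only compare policies, a problem they named IRL with Evaluation (IRLE). Their Incremental Feasibility algorithm keeps a polytope of possible weight vectors and solves an RL problem at each of its vertices.

Each solution may require training a robot, and a polytope can have far more vertices than constraints. No bound on this cost is given in [1]. One might hope to avoid the vertices altogether, since cutting-plane methods in fixed dimension usually need only $O(\log(1/\varepsilon))$ steps, each taken at a single central point.

We show that this is impossible when the agent knows its environment only through the solver and can exhibit only the policies that the solver returns. With $k$ features, a weight polytope with $L$ facets can have on the order of $L^{\lfloor(k-1)/2\rfloor}$ vertices [9]. For fixed $k\geq 3$, every algorithm needs that order of solver calls to reach accuracy $2^{-L}$. We then show that, for an exact solver and a noiseless linear evaluator, this bound can be reached up to a factor $L^{3+o(1)}$.

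Sections II and III review the setting and earlier work. Section IV defines the cost, states both theorems and presents the algorithm. Section V describes the hard environment, and Section VI concludes. The proofs are in the Appendix.

## II. Reinforcement Learning with Features

Consider a finite Markov Decision Process (MDP) with an initial distribution, a discount factor $\gamma<1$ and features $\phi:\mathcal S\times\mathcal A\to[0,1]^k$. A weight vector $w$ defines the reinforcement $\langle w,\phi(s,a)\rangle$. The normalised **feature expectations** [2] of a policy $\pi$ are

$$\mu(\pi)=(1-\gamma)\,\mathrm E\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,\pi\Big]\in[0,1]^k .$$

Let $X$ be the set of these vectors over all stationary deterministic policies. Given $w$, the **solver** returns an optimal policy and its vector

$$x(w)\in\arg\max_{x\in X}\langle w,x\rangle .$$

As in [1], ties go to the first optimal action in a fixed order. We write $\Delta=\{w\ge0:\sum_i w_i=1\}$.

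## III. IRL with Evaluation

The evaluator has an unknown vector $w^*\in\Delta$. Shown $x,x'\in X$, it reports the sign of $\langle w^*,x-x'\rangle$. This is the hypothesis of Theorem 1 in [1], which promises nothing about comparisons outside $X$. Related interactive methods for multi-objective optimisation appear in [3], [4].

When $X$ is known, few comparisons suffice at bounded precision. Kane *et al.* [5] developed the underlying theory for classification. Cohen-Addad *et al.* [6], the closest work to ours, adapted it to optimisation. Their general algorithms either sample from the points of $X$ not yet eliminated or assume an oracle for certificates of optimality. They ask, for Boolean problems, whether optimisation and sampling oracles permit an efficient implementation. We treat arbitrary sets in fixed dimension, with an optimisation oracle alone.

Richer feedback changes the problem. Shao *et al.* [7] use $O(k^2)$ planning calls, but their evaluator compares mixtures of policies. Wu and Sun [8] assume random answers governed by a link function, which carry numerical information.

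In our setting, solving on a grid of weights takes $O(\varepsilon^{-(k-1)})$ calls. We know of no published bound polylogarithmic in $1/\varepsilon$ for general fixed $k$, and of no published lower bound whose exponent of $\log(1/\varepsilon)$ grows with $k$.

## IV. IRLE with a Black-Box Solver

### A. Formal definition

*Definition 1 (Solver cost):* An algorithm knows $k$ and $\varepsilon\in(0,1)$, but neither $X$ nor $w^*$. It may call the solver on any $w\in\mathbb R^k$ and ask the evaluator to compare any two vectors that the solver has returned. It succeeds if it outputs a weight vector $\hat w$ with

$$\langle w^*,x(\hat w)\rangle\ge\max_{x\in X}\langle w^*,x\rangle-\varepsilon .$$

The solver cost $N_k(\varepsilon)$ is the least number of calls with which some randomised algorithm succeeds on every instance with probability at least $2/3$. Comparisons and internal computation are not charged.

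Incremental Feasibility accesses the environment and the evaluator in exactly this way. Throughout,

$$L=\log_2(1/\varepsilon),\qquad r=\lfloor(k-1)/2\rfloor .$$

The notation $O(\cdot)$ hides constants depending on $k$. The notation $\tilde O(\cdot)$ also hides a power of $\log L$ depending on $k$.

### B. Lower bound

*Theorem 1:* For every $k\ge3$ and $\varepsilon\in(0,1)$,

$$N_k(\varepsilon)\ \ge\ \frac23\Big(\frac{L}{100k}\Big)^{r}-1 .$$

### C. Compressed Feasibility algorithm

The algorithm is shown in Table I. Its main loop follows the reduction from optimisation to certification in [6]. It guesses a vector $c\in\Delta$, prepares comparisons that would prove $y_0=x(c)$ to be $\varepsilon$-optimal, and submits them to the evaluator. The new part is finding these comparisons with few solver calls.

Put $\delta=\varepsilon/2$, and for $x\in X$ and $w\in\Delta$ define

$$z(x)=y_0-x+\delta\mathbf 1,\qquad \rho(w)=\max_{x\in X}\,-\langle w,z(x)\rangle .$$

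The function $\rho$ is convex, and one call evaluates it. The policy $y_0$ is $\varepsilon$-optimal for $w$ exactly when $\rho(w)\le\delta$. We use the parameters

$$R=\lceil2k\log_2L\rceil,\quad \eta=\frac1{25R},\quad E=4\lceil\log_2(1/\delta)\rceil+1,\quad \zeta=\frac1{2\log_2(ER)+4}.$$

**Keeping few constraints.** Let $Y\ni y_0$ be a set of solver outputs. List it as $y_0,y_1,\dots$ in order of non-increasing $\langle c,\cdot\rangle$, with $y_0$ first and other ties broken lexicographically. Put $h_i=y_{i-1}-y_i$ and, using Minkowski sums of segments,

$$Z_j=[-\delta,\delta]^k+\sum_{1\le i\le j}[-h_i,h_i],\qquad U_\theta(Y)=\bigcup_j\big(z(y_j)+\theta Z_j\big).$$

The set $U_\theta(Y)$ grows with $\theta$. It also grows with $Y$, because splitting a difference $h_i$ in two can only enlarge the sum.

The algorithm stores finite sets of vectors. They define the polytope

$$Q=\{w\in\Delta:\langle w,u\rangle\ge0\text{ for every stored }u\}.$$

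The $t$-th execution of the operation *Compress* has level $\nu$, where $2^\nu$ is the largest power of 2 dividing $t$. It discards all stored sets of lower level and stores a set $G$, supplied by Lemma 1, with

$$G\subseteq U_{(\nu+2)\zeta}(Y),\qquad U_{(\nu+1)\zeta}(Y)\subseteq\operatorname{conv}G. \tag{1}$$

This schedule is the merge-and-reduce method of [10], [11].

**Choosing where to solve.** Let $Q_0$ be the polytope at the start of an epoch of Table I, and suppose that $\alpha=\max_{Q_0}\rho>\delta$. Note that $\alpha\le1$. Let $\mathcal F$ be the family of all linear functions with values in $[\alpha,4]$ on $Q_0$, and put

$$\operatorname{dist}(w,w')=\sup_{f\in\mathcal F}|\ln f(w)-\ln f(w')| .$$

This is a variant of the Thompson metric. Let $P\subseteq Q_0$ be a maximal set with pairwise distances greater than $\eta$. For a simplex $T\subseteq Q_0$, let $P_T$ be the set of points of $P$ within distance $\eta$ of a point of $T$. For $p\in P_T$ define

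$$\operatorname{depth}_T(p)=\min_{f\in\mathcal F}\big|\{p'\in P_T: f(p')\le e^{4\eta}f(p)\}\big| .$$

Computing these objects needs no further solver calls. The algorithm samples points of small depth. The sample size is $s=\lceil4RBV\kappa\rceil$, where $B$, $V$ and $\kappa$ are the bounds in Lemmas 1, 2 and 4.

TABLE I

COMPRESSED FEASIBILITY ALGORITHM.

> **Main loop.** Start with $W=\Delta$.
>
> 1. Let $c$ be the centroid of $W$ and $y_0=x(c)$. Run *Certify* afresh until it succeeds.
> 2. Take the set $H$ of differences given by Lemma 2(c).
> 3. For each $h_i\in H$ with $\min_{w\in W}\langle w,h_i\rangle<-\delta^2/4$, compare $y_{i-1}$ with $y_i$. If $y_i$ is strictly preferred, intersect $W$ with $\{w:\langle w,h_i\rangle\le\delta^2/(8k)\}$ and go to step 1.
> 4. Return $c$.
>
> **Certify.** Start with $Y=\{y_0\}$, nothing stored, and the counter of *Compress* at zero. Perform the following epoch up to $E$ times, and then report failure.
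>
> - Call the solver at the vertices of $Q$ to find $\alpha=\max_Q\rho$. If $\alpha\le\delta$, stop with success.
> - Set $Q_0=Q$ and construct $P$.
> - For $i=0,\dots,R-1$:
>   - Write $Q$ as a union of at most $V$ simplices.
>   - Let $S$ be the set of points with depth at most $|P|2^{-i}$ for at least one of these simplices.
>   - If $S\neq\emptyset$, draw $s$ independent uniform points $p\in S$ and add each $x(p)$ to $Y$.
>   - Execute *Compress*.

*Theorem 2:* Fix $k\ge3$ and let $\varepsilon$ be sufficiently small in terms of $k$. In the model of Definition 1, the algorithm of Table I returns, with probability 1, a weight vector whose policy is $\varepsilon$-optimal. It makes $\tilde O(L^{r+3})$ solver calls in expectation, all with weights in $\Delta$, and $\tilde O(L^2)$ comparisons.

Stopping the algorithm at three times its expected cost gives, together with Theorem 1,

$$\Omega(L^{r})\le N_k(\varepsilon)\le\tilde O(L^{r+3}).$$

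## V. A Hard Environment

The environment has a default policy, a list of inferior policies, and one hidden policy that is better than the default. The inferior policies have widely separated values, so their ranking says nothing about the hidden one. This use of scales comes from the three-dimensional lower bound for comparisons in [5]. We use it in $r$ planes at once, which leaves a product of $r$ sets of hiding places.

Assume $L\ge100k$, since Theorem 1 is trivial otherwise. Put $n=\lfloor L/(4r)\rfloor\ge50$ and $t(w)=\sum_iw_i$. For $1\le i\le r$, $1\le j\le n$ and $\sigma\in\{1,\dots,n\}^r$, define the linear forms

$$q_{ij}(w)=(j^2+1)\,t(w)-4rnj\,w_{2i-1}+2rn^2w_{2i},$$

$$\ell_{ij}=9^{n(i-1)}\,3^j\,q_{ij},\qquad g_\sigma=2t-\frac1r\sum_{i=1}^r q_{i\sigma_i}.$$

The coefficients of $q_{ij}$ are at most $6rn^2$ in absolute value. Since $n^2\le3^n$, those of $\ell_{ij}$ and $g_\sigma$ are at most $K=6r\,9^{nr}$.

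Environment $\sigma$ has a single state. It has one action for each of the forms $0$, $-\ell_{ij}$ and $g_\sigma$, with $g_\sigma$ last in the tie-breaking order. The action whose form has coefficient vector $\psi$ has features $\frac12\mathbf 1+\psi/(2K)\in[0,1]^k$. The solver therefore selects the form that is largest at $w$.

The evaluator's vector $w^\sigma\in\Delta$ has

$$w^\sigma_{2i-1}=\frac{\sigma_i}{2rn},\qquad w^\sigma_{2i}=\frac{\sigma_i^2}{2rn^2}\qquad(1\le i\le r),$$

and its remaining mass is on coordinate $2r+1$. Thus

$$q_{ij}(w^\sigma)=(j-\sigma_i)^2+1,\qquad g_\sigma(w^\sigma)=1. \tag{2}$$

## VI. Conclusion

For fixed $k\ge3$, an exact black-box solver, and a noiseless linear evaluator that compares only solver outputs, the solver cost of IRLE is polylogarithmic in $1/\varepsilon$. Its exponent lies between $\lfloor(k-1)/2\rfloor$ and $\lfloor(k-1)/2\rfloor+3$. Hence no redesign of Incremental Feasibility within this model avoids the cost of the vertices of a polytope with about $\log(1/\varepsilon)$ facets, and little more than that cost is needed.

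The gap of 3 in the exponent remains open. Our upper bound hides factors that grow rapidly with $k$, and it does not account for computation between calls. Our lower bound does not apply to an agent that can inspect the model or exhibit mixtures of policies.

## Appendix

### Proof of Theorem 1

*Proof:* Every real $u$ satisfies $u^2+1<3((u+1)^2+1)$, and also $3^n((n-1)^2+1)\le9^n$. By (2), the numbers $\ell_{ij}(w^\sigma)$ are therefore positive and strictly increasing in the lexicographic order of $(i,j)$. So the ranking of the actions other than $g_\sigma$ does not depend on $\sigma$. Each of these actions is worse than $g_\sigma$ by at least

$$\frac1{2K}=\frac1{12r\,9^{nr}}>16^{-nr}\ge\varepsilon .$$

An output $\hat w$ succeeds only if it selects $g_\sigma$.

We claim that a fixed $w\in\mathbb R^k$ selects $g_\sigma$ for at most $25^r$ values of $\sigma$. Let

$$M=\max\{0,\max_{i,j}-\ell_{ij}(w)\},\qquad \tilde q_{ij}=q_{ij}(w)+M\ge0 .$$

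Selection requires $g_\sigma(w)>M$, that is,

$$\sum_i\tilde q_{i\sigma_i}<2r\,t(w). \tag{3}$$

We may thus assume $t(w)>0$. For each $i$, the sequence $j\mapsto\tilde q_{ij}/t(w)$ is nonnegative and has second differences equal to 2. At distance $D$ from a minimising index its value is at least $D(D-1)$. Consequently

$$\sum_je^{-\tilde q_{ij}/t(w)}\le1+2\sum_{D\ge1}e^{-D(D-1)}<3.3 .$$

Each solution of (3) contributes more than $e^{-2r}$ to the product of these $r$ sums. There are thus at most $(3.3e^2)^r<25^r$ solutions, as claimed.

Now fix the random choices of an algorithm that makes at most $N$ calls. Run it with the hidden action removed, answering comparisons by the common ranking. This produces at most $N+1$ weight vectors, including the output, and they do not depend on $\sigma$. If none of them selects $g_\sigma$, the run in environment $\sigma$ is identical and fails. Averaging over uniform $\sigma$ and the random choices gives

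$$(N+1)(25/n)^r\ge2/3 .$$

Finally, $n/25\ge L/(200r)\ge L/(100k)$. ■

### Proof of Theorem 2

The bounds $B$, $V$ and $\kappa$ below are derived for $|Y|\le1/\delta$. They make $s$ polynomial in $L$. For small $\varepsilon$ we therefore have $2+ERs\le1/\delta$, so this condition holds throughout.

The first lemma adapts the inference argument of [5], [6].

*Lemma 1:* There is $B=\tilde O(L)$ with the following properties.

(a) If $0\le\theta\le1-\zeta$, there is a set $G\subseteq U_{\theta+\zeta}(Y)$ with $U_\theta(Y)\subseteq\operatorname{conv}G$ and $|G|\le B(1+4/\zeta)^k$.

(b) If $x_1,\dots,x_{s+1}$ are independent and identically distributed in $X$, then

$$\Pr\big[z(x_{s+1})\notin U_\zeta(\{y_0,x_1,\dots,x_s\})\big]\le B/(s+1).$$

*Proof:* Split the indices of $Y$ greedily into consecutive blocks. A block starting at $p$ continues through $j$ as long as

$$\sum_{p<i\le j}[-h_i,h_i]\subseteq\tfrac\zeta4Z_p .$$

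Within a block,

$$z(y_j)\in z(y_p)+\tfrac\zeta4Z_p,\qquad Z_j\subseteq(1+\tfrac\zeta4)Z_p. \tag{4}$$

If the next block starts at $j$, then $Z_j\supseteq Z_p+[-b,b]$ for some $b\notin\frac\zeta4Z_p$. Since $Z_p$ is convex and symmetric, its chords parallel to $b$ have length at most $8\|b\|_2/\zeta$. Adding $[-b,b]$ lengthens each of them by $2\|b\|_2$. Hence $\operatorname{vol}Z_j\ge(1+\zeta/4)\operatorname{vol}Z_p$. All the $Z_j$ lie between $[-\delta,\delta]^k$ and $[-2/\delta,2/\delta]^k$, so there are at most $B=O(L/\zeta)$ blocks.

For (a), consider a block starting at $p$. Take a $(\zeta/2)$-net $\mathcal N\subseteq Z_p$ of $Z_p$, in the norm whose unit ball is $Z_p$, with $|\mathcal N|\le(1+4/\zeta)^k$. Comparing support functions gives $\operatorname{conv}\mathcal N\supseteq(1-\zeta/2)Z_p$. Include $z(y_p)+(\theta+\zeta)\mathcal N$ in $G$. Its convex hull contains $z(y_p)+(\theta+\zeta/2)Z_p$. By (4), this contains $z(y_j)+\theta Z_j$ for every $j$ in the block.

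For (b), form the blocks of $\{y_0,x_1,\dots,x_{s+1}\}$. Call a draw exceptional if its vector $z$ lies outside the set $U_\zeta$ formed from $y_0$ and the other draws. An exceptional draw differs from all those points. It must also start a block: otherwise (4) applies, and deleting the draw leaves $Z_p$ unchanged. So at most $B$ draws are exceptional, and symmetry gives (b). ■

*Lemma 2:* The following hold during *Certify*.

(a) *Compress* never enlarges $Q$. After it is executed, $\langle w,u\rangle\ge0$ for all $w\in Q$ and $u\in U_\zeta(Y)$.

(b) The polytope $Q$ contains $c$ and has $\tilde O(L^r)$ vertices. It is a union of at most $V=\tilde O(L^r)$ possibly degenerate simplices, each spanned by $k$ points.

(c) There is a set $H$ of $\tilde O(L)$ differences $h_i$ such that every stored vector has the form $\sum_{h\in H}\beta_hh+\xi$, with $\beta_h\ge0$, $\sum_h\beta_h\le2/\delta$ and $\xi\ge\frac\delta2\mathbf 1$.

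*Proof:* A discarded set of level $\nu'<\nu$ lies in $U_{(\nu'+2)\zeta}(Y)\subseteq U_{(\nu+1)\zeta}(Y)$. By (1), both this set and $U_\zeta(Y)$ lie in the convex hull of the new set. This proves (a).

Levels are at most $\log_2(ER)$, so every stored vector lies in $U_{1/2}(Y)$. It therefore equals $\sum_{i\le j}\beta_ih_i+\xi$ with $\beta_i\in[\frac12,\frac32]$ and $\xi\ge\frac\delta2\mathbf 1$. By Carathéodory's theorem, $k+1$ of the $h_i$ suffice, with nonnegative coefficients of the same total. After $t$ executions of *Compress*, one set is stored for each nonzero binary digit of $t$. So $\tilde O(L)$ vectors are stored, which proves (c). Since $\langle c,h_i\rangle\ge0$, it also follows that $c\in Q$.

Thus $Q$ is defined by $m=\tilde O(L)$ inequalities in dimension $k-1$. By the upper bound theorem [9] it has $O(m^r)$ vertices. If it is simple and full-dimensional, its barycentric subdivision has $(k-1)!$ simplices per vertex. Otherwise, relax the inequalities by generic amounts tending to zero and pass to a subsequence along which the simplices converge. The limits lie in $Q$ and cover it. ■

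The next two lemmas show that few points have small depth. They are analogous to the estimates of Bárány and Larman [12] for the volume cut from a convex body by small caps.

*Lemma 3:* Let $\Theta\subset\mathbb R^k$ be finite, nonempty and closed under coordinatewise minimum. Put $J=(1+\log_2|\Theta|)^{2^k}$. Let $A$ be the set of $u\in\Theta$ for which at most $D$ elements $u'\in\Theta$ satisfy $u'\le u$. Then

$$|A|\le(k+1)\,J\,(2kJ)^k\,D .$$

*Proof:* Assume $A\ne\emptyset$. For $u\in A$ and $I\subseteq\{1,\dots,k\}$, let $n_I(u)$ count the elements of $A$ that agree with $u$ on $I$. By the pigeonhole principle, there are $A'\subseteq A$ with $|A'|\ge|A|/J$ and numbers $N_I$ such that $N_I\le n_I(u)<2N_I$ for all $u\in A'$ and all $I$.

The projection of $A'$ on $I$ has at most $|A|/N_I$ elements. So for every partition of the coordinates into sets $I$,

$$|A'|\le\prod_I\frac{|A|}{N_I}. \tag{5}$$

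Draw $u^1,\dots,u^{k+1}$ independently and uniformly from $A'$. Let $\underline u\in\Theta$ be the coordinatewise minimum of the first $k$ draws. If $\underline u$ equals a given vector $v$, then each coordinate of $v$ can be assigned to one of these draws that agrees with $v$ there. There are $k^k$ assignments, and each partitions the coordinates. By (5), the agreement required by a given assignment has probability at most

$$\prod_I\frac{2N_I}{|A'|}\le(2J)^k\prod_I\frac{N_I}{|A|}\le\frac{(2J)^k}{|A'|}.$$

Since at most $D$ elements of $\Theta$ lie below $u^{k+1}$, independence gives

$$\Pr[\underline u\le u^{k+1}]\le D(2kJ)^k/|A'| .$$

On the other hand, the minimum of $k+1$ vectors in $\mathbb R^k$ is already the minimum of some $k$ of them. By symmetry, $\Pr[\underline u\le u^{k+1}]\ge1/(k+1)$. Combining the two bounds proves the lemma. ■

*Lemma 4:* In every epoch, $|P|<2^R$. Moreover, there is $\kappa=\tilde O(1)$ such that, for every $T=\operatorname{conv}\{v_1,\dots,v_k\}\subseteq Q_0$ and every $D>0$, at most $\kappa D$ points of $P_T$ have depth at most $D$.

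*Proof:* **Packing.** Consider a ball of radius $b$ about $w_0\in Q_0$. On the span of $Q_0$, use the norm $\|v\|=\sup_{f\in\mathcal F}|f(v)|/f(w_0)$. Points $w,w'$ of the ball satisfy $\|w\|\le e^b$ and $\operatorname{dist}(w,w')\le e^b\|w-w'\|$. By comparing volumes, the ball contains at most $(1+2e^{2b}/\eta)^k$ points of $P$. This is $\tilde O(1)$ when $b=O(1)$.

**Codes.** For $u\in\mathbb R_+^k$ write $f[u]=\sum_ju_jf(v_j)$. The *code* of $w\in T$ is the vector $u$ in which $u_j$ is the largest integer power of 2 such that

$$u_jf(v_j)\le f(w)\quad\text{for all } f\in\mathcal F .$$

The family $\mathcal F$ contains a function equal to 1 on $\Delta$, and its members have values in $[\alpha,4]$. Hence $\alpha/8\le u_j\le1$. If $w=\sum_j\lambda_jv_j$ is a convex combination, then also $u_j\ge\lambda_j/2$. Therefore

$$f(w)/2\le f[u]\le kf(w)\quad\text{for all }f\in\mathcal F. \tag{6}$$

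There are $O(L^k)$ codes, and by (6) points with the same code are within distance $\ln(2k)$ of each other. Covering $Q_0$ by $V$ simplices and applying the packing bound gives $|P|=\tilde O(L^{r+k})$. This is less than $L^{2k}\le2^R$ for small $\varepsilon$.

Call $u$ *visible* if for every $j$ some $f\in\mathcal F$ satisfies $u_jf(v_j)\ge f[u]/(2k)$. Codes are visible, by the maximality of $u_j$ and (6). The coordinatewise minimum of two visible vectors is visible: for coordinate $j$, use the function belonging to the vector that attains the minimum there. Finally, if $u$ is visible and $f[u']\le Mf[u]$ for all $f\in\mathcal F$, then

$$u'_j\le2kMu_j\quad\text{for all }j. \tag{7}$$

**Points of small depth.** For each $p\in P_T$ of depth at most $D$, choose a function $f_p$ attaining its depth, and a point $w_p=\sum_j\lambda_jv_j\in T$ within $\eta$ of $p$. By Markov's inequality, the vertices with $f_p(v_j)\le(1+\eta)f_p(w_p)$ carry weight at least $\eta/2$. One of them, $v_i$, has $\lambda_i\ge\eta/(2k)$. At the cost of a factor $k$, it suffices to count the points $p$ with a given index $i$.

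Let $\Theta$ consist of the visible vectors whose entries are powers of 2 in $[\alpha/8,1]$ and which satisfy $u_i\ge\eta/(4k)$. This set is closed under minimum, has $O(L^k)$ elements, and contains the code $u^p$ of each $w_p$ being counted. For $u\in\Theta$ put

$$\omega(u)=\frac{v_i+(\eta/k)\sum_ju_jv_j}{1+(\eta/k)\sum_ju_j}\in T,$$

and choose $\bar\omega(u)\in P_T$ within $\eta$ of $\omega(u)$. Every $f\in\mathcal F$ satisfies

$$\frac{\eta}{2k}f[u]\le f(\omega(u))\le\frac{5k}\eta f[u].$$

If $\bar\omega(u)=\bar\omega(u')$, then (7) applies in both directions with $M=10k^2e^{2\eta}/\eta^2$. So each value of $\bar\omega$ has $\tilde O(1)$ preimages.

Now suppose $u\in\Theta$ and $u\le u^p$. By (6),

$$f_p(\omega(u))\le f_p(v_i)+\frac\eta kf_p[u^p]\le(1+2\eta)f_p(w_p).$$

Hence $f_p(\bar\omega(u))\le e^{4\eta}f_p(p)$. At most $D$ points of $P_T$ satisfy this inequality, so only $\tilde O(1)\cdot D$ elements of $\Theta$ lie below $u^p$. By Lemma 3, the number of distinct codes $u^p$ is $\tilde O(1)\cdot D$. By the packing bound, each code comes from $\tilde O(1)$ points $p$. ■

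*Lemma 5:* Conditionally on the past, an epoch that starts with $\alpha>\delta$ ends with $\max_Q\rho\le\alpha/2$ with probability at least $1/2$.

*Proof:* For $x\in X$ let $f_x(w)=\langle w,z(x)+2\alpha\mathbf 1\rangle$. Then $f_x\in\mathcal F$. The function $F=\min_xf_x$ equals $2\alpha-\rho$ on $Q_0$, and $F(p)=f_{x(p)}(p)$.

Let $Q_i$ be the polytope after $i$ rounds of the inner loop. Put $b_i=2\alpha e^{-(4i+2)\eta}$, $D_i=|P|2^{-i}$ and

$$A_i=\{p\in P:\ p\text{ is within }\eta\text{ of a point of }Q_i,\ F(p)\le b_i\}.$$

Clearly $|A_0|\le D_0$. Suppose that $|A_i|\le D_i$, and let $p\in A_{i+1}$. We show that $p$ has two properties.

First, $p\in S$. Since $Q_{i+1}\subseteq Q_i$, we have $p\in P_T$ for one of the simplices $T$ forming $Q_i$. Any $p'\in P_T$ with $f_{x(p)}(p')\le e^{4\eta}f_{x(p)}(p)$ satisfies $F(p')\le b_i$, and so belongs to $A_i$. Thus $\operatorname{depth}_T(p)\le D_i$.

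Second, $z(x(p))\notin U_\zeta(Y)$ at the end of the round. Otherwise Lemma 2(a) gives $f_{x(p)}\ge2\alpha$ on $Q_{i+1}$. Then $F(p)\ge2\alpha e^{-\eta}>b_{i+1}$, a contradiction.

The set $Y$ contains $y_0$ and the outputs at the $s$ new samples, and Lemma 4 gives $|S|\le V\kappa D_i$. By Lemma 1(b), the expected size of $A_{i+1}$ is at most

$$\frac{|S|B}{s+1}\le\frac{D_i}{4R}.$$

By Markov's inequality, $|A_{i+1}|>D_{i+1}$ has probability at most $1/(2R)$.

With probability at least $1/2$, then, $|A_R|\le D_R<1$, so $A_R$ is empty. Every $w\in Q_R$ is within $\eta$ of a point of $P$, and therefore

$$F(w)>b_Re^{-\eta}=2\alpha e^{-(4R+3)\eta}\ge2\alpha e^{-7/25}>\tfrac32\alpha .$$

This says that $\rho(w)<\alpha/2$. ■

*Proof of Theorem 2:* **Cost of certification.** The value $\alpha$ starts at most 1 and never increases. By Lemma 5, with probability at least $1/2$ it falls to $\delta$ or below within the first $E-1=4\lceil\log_2(1/\delta)\rceil$ epochs. So step 1 runs *Certify* at most twice in expectation. Since $s=\tilde O(L^{r+1})$, the number of calls in each run is at most

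$$E\big(\tilde O(L^r)+Rs\big)=\tilde O(L^{r+2}).$$

**Correctness.** Let $\tau=\delta^2/(8k)$. The set $W$ is cut by a difference $h$ only when $\langle w^*,h\rangle<0$. Since $\|h\|_\infty\le1$, the set $W$ always contains $(1-\tau)w^*+\tau\Delta$, and in particular $w^*$.

When step 4 is reached, every $h\in H$ satisfies $\langle w^*,h\rangle\ge-\delta^2/4$. This follows either from $w^*\in W$ or from the evaluator's answer. By Lemma 2(c), every stored vector $u$ then satisfies

$$\langle w^*,u\rangle\ge-\frac2\delta\cdot\frac{\delta^2}4+\frac\delta2=0 .$$

So $w^*\in Q$ and $\rho(w^*)\le\delta$, which means that $x(c)$ is $\varepsilon$-optimal.

**Number of cuts.** Put $d=k-1$. We use two classical facts about the centroid $c$ of a $d$-dimensional convex body $W$. Every closed halfspace containing $c$ contains at least $1/e$ of the volume of $W$ [13]. Also, $c+(c-w')/d\in W$ for every $w'\in W$ (Minkowski and Radon).

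At a cut by $h$, we have $\langle c,h\rangle\ge0$, and some $w'\in W$ has $\langle w',h\rangle<-\delta^2/4$. The point $w''=c+(c-w')/d$ therefore has $\langle w'',h\rangle>\delta^2/(4d)$. Let

$$W^+=\{w\in W:\langle w,h\rangle\ge0\}.$$

The set $\frac12(W^++w'')$ lies in $W$, and $\langle\cdot,h\rangle>\tau$ on it. So the cut removes at least a fraction $2^{-d}/e$ of the volume. Since $\operatorname{vol}W\ge\tau^d\operatorname{vol}\Delta$ at all times, there are $O(L)$ cuts.

Each pass of the main loop uses $\tilde O(L^{r+2})$ expected calls and at most $|H|=\tilde O(L)$ comparisons. Multiplying by $O(L)$ gives the stated bounds. ■

## References

[1] V. F. da Silva, A. H. R. Costa, and P. Lima, "Inverse reinforcement learning with evaluation," in *Proc. IEEE International Conference on Robotics and Automation*, 2006.

[2] P. Abbeel and A. Y. Ng, "Apprenticeship learning via inverse reinforcement learning," in *Proc. ICML*, 2004.

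[3] S. Zionts and J. Wallenius, "An interactive programming method for solving the multiple criteria problem," *Management Science*, vol. 22, 1976.

[4] N. Benabbou and T. Lust, "An interactive polyhedral approach for multi-objective combinatorial optimization with incomplete preference information," in *Proc. Scalable Uncertainty Management*, 2019.

[5] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *Proc. FOCS*, 2017.

[6] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff, "Combinatorial optimization using comparison oracles," arXiv:2511.15142.

[7] H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, and M. R. Walter, "Eliciting user preferences for personalized multi-objective decision making through comparative feedback," in *Proc. NeurIPS*, 2023.

[8] R. Wu and W. Sun, "Making RL with preference-based feedback efficient via randomization," in *Proc. ICLR*, 2024.

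[9] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[10] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, 1980.

[11] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[12] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[13] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, vol. 10, 1960.
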